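# Basis Selection in Incomplete Separable Matrices: Signed Votes and Minimax Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative matrix is separable if its columns are convex combinations of a few basis columns. We study how many rows are needed to find these columns when each entry is observed independently with probability $\rho$, and each basis column is the strict maximum in at least a fraction $p$ of the rows. Yu, Bian, and Tao (2016) stated a guarantee for counting observed row maxima, assuming also random mixing weights and a lower threshold on $p$. We show that this count can fail with probability tending to one under their assumptions, and we give a signed count that needs neither extra assumption. Given $p$ and $\rho$, it finds the basis from $\widetilde O((1-\rho+p)/p^2)$ rows if $\rho\ge1/2$, and from $\widetilde O(\rho^{-1}(4/p)^{2(1-\rho)/\rho})$ rows if $\rho<1/2$. These bounds do not depend on the number of columns or on coherence. For $p\le10^{-9}\rho^3(1-\rho)^2$, we prove worst-case lower bounds against all algorithms: the first rate is optimal up to a logarithmic factor, and the second is optimal up to an absolute constant in the exponent. The main tool is a Remez-type inequality for hyperplanes of the integer lattice.

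## Introduction

In many datasets, a few data points generate all the others by mixing. With complete data, these basis columns can be found by linear programming (Arora et al. 2012) or by random projections (Zhou, Bian, and Tao 2013; Damle and Sun 2017). In applications such as collaborative filtering, they must be found from a matrix with missing entries.

One approach is to complete the matrix first. Nuclear norm minimisation recovers a $\mu$-incoherent $m\times n$ matrix of rank $r$ at the sampling rate $O(\mu r\log(m+n)/\min(m,n))$ (Hariri 2026; see also Yan et al. 2026). Separability, however, does not imply incoherence. Without incoherence one can complete most rows and columns (Kelner et al. 2023), but the basis columns may be among those left out.

The closest work to ours is that of Yu, Bian, and Tao (2016), who select the basis directly. Each of $T$ random rows votes for its largest observed entry. They assume uniform sampling, i.i.d. mixing weights, and that each of the $r$ basis columns is the maximum in a fraction at least

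$$\frac{1-\rho}{\rho(n-r)}+\gamma\tag{1}$$

of the rows. Their Theorem 1 states that every basis column outpolls every other column with probability at least

$$1-r(n-r)\exp(-T\gamma^2\rho^2/16).\tag{2}$$

This would hold if the weights and the missing positions were redrawn for every vote. For a single matrix it is false, as Example 1 shows.

In this paper, we give a guarantee for a single matrix, with arbitrary mixing weights and without the threshold (1). For $\rho\ge1/2$, its exponent is also larger than the one in (2). We then show that, for small $p$, the worst-case number of rows is $\widetilde\Theta((1-\rho)/p^2)$ when $\rho\ge1/2$ and $p^{-\Theta(1/\rho)}$ when $\rho<1/2$. In particular, no algorithm attains a polynomial rate like (2) at all sampling rates.

Our upper bound reduces basis selection to lossy population recovery, and the vote weights come from that literature (Dvir et al. 2012; Moitra and Saks 2013; Polyanskiy, Suresh, and Wu 2017; De, O'Donnell, and Servedio 2017). Its lower bounds do not transfer. The rows of a separable matrix all satisfy the same exact linear identities, and on bounded integer data a given identity can be tested from pairs of observed entries. Our main technical contribution, Theorem 3, shows how such an identity can be hidden.

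The next three sections present the model, the algorithm and the lower bounds. The proofs follow them.

**Notations:** We write $[n]=\{1,\dots,n\}$, $\bar S=[n]\setminus S$, and $\mathbf e_i$ for a standard basis vector. The symbols $\widetilde O$ and $\widetilde\Theta$ hide a factor logarithmic in $1/(\rho p)$. For a finitely supported signed measure $\mu$ on $\mathbb Z^d$, $\|\mu\|$ is its $\ell_1$ norm and $\mu_O$ is its marginal on the coordinates $O\subseteq[d]$. The point mass at $\mathbf z$ is $\delta_{\mathbf z}$, and $*$ is convolution. We use $0^0=1$.

## Basis Selection Model

**Definition 1** (Separability). *A matrix $\mathbf X\in\mathbb R_+^{m\times n}$ is separable with basis $S\subset[n]$, $|S|=r$, if every column is a convex combination of the columns indexed by $S$, and no column in $S$ is a convex combination of the other columns.*

**Condition A** (Uniform Sampling). *The indicators $B_{kj}$ are independent Bernoulli variables with mean $\rho\in(0,1]$. We observe $\Omega=\{(k,j):B_{kj}=1\}$ and the entries of $\mathbf X$ on $\Omega$.*

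Define

$$N_{kj}=|\{l\ne j:X_{kl}\ge X_{kj}\}|,\qquad p_j=\frac1m|\{k:N_{kj}=0\}|.$$

Thus $p_j$ is the fraction of rows in which column $j$ is the strict maximum. A convex combination cannot exceed all of its components, so $p_j=0$ for $j\in\bar S$.

**Condition B** (Exposed Basis). *For some $p>0$, we have $p_i\ge p$ for all $i\in S$.*

**Remarks.** Condition B implies $r\le1/p$. Yu, Bian, and Tao give no rule for ties, and we read their assumptions as requiring unique row maxima. Their $p_i^*$ is then our $p_i$. Condition B permits ties in the remaining rows.

## Selection by Voting

### Plain Votes

Let $M_{kj}=|\{l\ne j:B_{kl}=1,\ X_{kl}\ge X_{kj}\}|$. This variable has law $\mathrm{Bin}(N_{kj},\rho)$ and is independent of $B_{kj}$. It can be computed from the data whenever $B_{kj}=1$. The plain vote frequency and its mean are

$$\pi_j=\frac1m\sum_kB_{kj}\,1(M_{kj}=0),\qquad \mathbb E\pi_j=\rho q_j,\quad\text{where } q_j=\frac1m\sum_k(1-\rho)^{N_{kj}}.$$

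Each row casts at most one vote, so

$$q_j\ge p_j,\qquad\sum_jq_j\le1/\rho.\tag{3}$$

When row maxima are unique, (3) bounds the *average* of $q_j$ over $\bar S$ by the first term of (1). Individual columns may exceed that bound.

**Example 1** (Failure of Plain Votes). Take $\rho=1/2$, $r=2$ and $n=22$. Let the basis columns have entries $(2,1)$ in 90% of the rows and $(1,2)$ in the others. Draw the mixing weights $(t,1-t)$ independently, with $t$ uniform on $(0,1)$. All the assumptions behind (2) hold with $\gamma=1/20$.

The non-basis column $j$ with the largest $t$ has $q_j\ge0.45$. The second basis column has $q_2=0.1+0.9\cdot2^{-21}<0.11$. By Hoeffding's inequality, column $j$ outpolls it with probability tending to one as $m,T\to\infty$. This contradicts (2).

Plain votes do work if the bound is assumed for each column separately.

**Proposition 1** (Guarantee for Plain Votes). *Assume Conditions A and B, and that $q_j\le q$ for all $j\in\bar S$, where $0<q<p$. Then $\min_{S}\pi_j>\max_{\bar S}\pi_j$ with probability at least $1-r(n-r)\exp(-m\rho(\sqrt p-\sqrt q)^2)$.*

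For $q=p-\gamma$, the exponent is at least $m\rho\gamma^2/(4p)$. This exceeds the exponent in (2), at $T=m$, by the factor $4/(\rho p)$.

### Signed Votes

To handle every matrix, we let lower-ranked entries cast votes of either sign. These cancel the votes that a column gains when larger entries are missing. Put $\kappa=(1-\rho)/\rho$. Part (a) of the next proposition is due to Dvir et al. (2012), and part (b) to Polyanskiy, Suresh, and Wu (2017).

**Proposition 2** (Vote Weights). *Let $M\sim\mathrm{Bin}(N,\rho)$.*

*(a) If $\rho\ge1/2$, then $w(M)=(-\kappa)^M$ satisfies $|w|\le1$, $\mathbb Ew(M)=1(N=0)$ and $\mathbb Ew(M)^2=\kappa^N$.*

*(b) If $\rho<1/2$ and $0<\varepsilon<1$, a linear program yields $w$ on $\{0,\dots,n-1\}$ with $|w|\le\varepsilon^{1-\kappa}$ and $|\mathbb Ew(M)-1(N=0)|\le\varepsilon$ for all $0\le N<n$.*

Using these weights, with $\varepsilon=p/4$ in case (b), define

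$$\tau_j=\frac1m\sum_kB_{kj}\,w(M_{kj}),\qquad\sigma_j=\min(\pi_j,\tau_j).$$

The signed vote $\tau_j$ estimates $\rho p_j$. Taking the minimum with $\pi_j$ removes the dependence on $n$ from the error probability.

**Theorem 1** (Basis Selection by Signed Votes). *Let $\mathbf X$ be any separable matrix, and assume Conditions A and B. Put*

$$\Gamma=\frac{p^2}{22(\kappa+p)}\quad\text{if }\rho\ge\tfrac12,\qquad\qquad\Gamma=\frac\rho3\Big(\frac p4\Big)^{2\kappa}\quad\text{if }\rho<\tfrac12.$$

*Then*

$$\min_{j\in S}\sigma_j\ \ge\ \frac{\rho p}2\ >\ \max_{j\in\bar S}\sigma_j$$

*with probability at least $1-\dfrac{25}{\rho p}e^{-m\Gamma}$.*

For $\rho\ge1/2$ and $r\ge2$, we have $p\le1/2$, and hence $22\rho^2(\kappa+p)\le22(\rho-\rho^2/2)\le11$. So $\Gamma\ge\rho^2p^2/11$. When $p$ is given by (1), this exceeds the exponent $\rho^2\gamma^2/16$ in (2).

**Algorithm 1** Basis Selection by Signed Votes

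**Input:** the observed entries, $\rho$, $p$. **Output:** $\widehat S$.

1. Compute $w$ from Proposition 2.
2. Sort the observed entries of each row to obtain the counts $M_{kj}$.
3. Accumulate $\pi_j$ and $\tau_j$.
4. Return $\widehat S=\{j:\min(\pi_j,\tau_j)\ge\rho p/2\}$.

Step 1 does not depend on the entries. The other steps take one pass over the rows and $O(|\Omega|\log n+m+n)$ operations. The algorithm does not need to know $r$.

## Lower Bounds

The next theorem covers all algorithms, including randomised ones that know $p$, $\rho$ and $r$ and have unlimited running time.

**Theorem 2** (Limits of Basis Selection). *Let $c=10^{-9}$, $0<\rho<1$ and $0<p\le c\rho^3(1-\rho)^2$. Suppose that*

$$\frac{16}p\le m\le\max\Big\{\frac{1-\rho}{20000\,p^2},\ p^{-c/\rho}\Big\}.$$

*Then there is an $r$ for which the following hold.*

*(a) For every $n>r$ and every algorithm, there is a separable $m\times n$ matrix with $r$ basis columns, satisfying Condition B, on which the algorithm fails under Condition A with probability at least $2/5$.*

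*(b) If $n-r\ge2/(\rho p)$, every algorithm fails with probability at least $1/7$ on some model that also has unique row maxima and i.i.d. mixing weights, and that meets the threshold (1) with $\gamma=p/2$.*

Let $m^*(p,\rho)$ be the least $m_0$ such that, for all $m\ge m_0$ and all $n$ and $r$, some algorithm succeeds with probability at least $2/3$ on every separable matrix under Conditions A and B. Theorems 1 and 2 give the following.

**Corollary 1** (Minimax Number of Rows). *For $0<\rho<1$ and $p\le c\rho^3(1-\rho)^2$, with absolute implied constants,*

$$\frac{1-\rho}{p^2}\lesssim m^*\lesssim\frac{1-\rho}{p^2}\log\frac1p\quad\text{if }\rho\ge\tfrac12,\qquad\qquad\log m^*\asymp\frac1\rho\log\frac1p\quad\text{if }\rho<\tfrac12.$$

For small $\rho$, take $p=c\rho^3/2$ and $n=r+\lceil2/(\rho p)\rceil$ in Theorem 2(b). This shows that no number of rows polynomial in $n$, $1/\gamma$ and $1/\rho$ suffices under the assumptions of Yu, Bian, and Tao.

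Theorem 2 rests on an inequality. Let $\mathcal F_D(\mathbb Z^d)$ be the space of finite sums of *bounded* real functions on $\mathbb Z^d$, each depending on at most $D$ coordinates. For $s\in\mathbb Z$, let $H_s=\{\mathbf z\in\mathbb Z^d:\sum_iz_i=s\}$.

**Theorem 3** (Remez Inequality for a Hyperplane). *Let $d,D,\ell$ be positive integers with $10^6D^2/d\le\ell\le d/6$. For every $s\in\mathbb Z$ and $\phi\in\mathcal F_D(\mathbb Z^d)$,*

$$\sup_{\mathbb Z^d}|\phi|\le2\cdot27^\ell\,\sup_{H_s}|\phi|.$$

Boundedness is essential, since $s-\sum_iz_i$ vanishes on $H_s$. The growth $\exp(O(D^2/d))$ is the same as in the theorem of Coppersmith and Rivlin (1992) on univariate polynomials bounded at equally spaced points.

## Proofs

### The Voting Guarantees

**Proof of Proposition 1.** Fix $i\in S$ and $j\in\bar S$. The rows are independent, and each votes for at most one of $i$ and $j$. Hence, for $\lambda\ge0$,

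$$\Pr(\pi_j\ge\pi_i)\le\mathbb Ee^{\lambda m(\pi_j-\pi_i)}\le\exp\big(m\rho[q(e^\lambda-1)+p(e^{-\lambda}-1)]\big).$$

Take $e^\lambda=\sqrt{p/q}$ and sum over the pairs $(i,j)$. ∎

**Proof of Proposition 2.** Part (a) follows from $\mathbb Ez^M=(1-\rho+\rho z)^N$ at $z=-\kappa$ and $z=\kappa^2$.

For (b), we recall the argument of Polyanskiy, Suresh, and Wu. By linear programming duality,

$$\min_w\Big\{\max_{N<n}|\mathbb Ew(M)-1(N=0)|+\varepsilon^\kappa\|w\|_\infty\Big\}$$

equals the maximum of $\Delta_0$ subject to $\|\Delta\|_1\le1$ and $\|\sum_N\Delta_N\mathrm{Bin}(N,\rho)\|\le\varepsilon^\kappa$. For feasible $\Delta$, the polynomial $f(z)=\sum_N\Delta_Nz^N$ is bounded by $1$ on the unit disc, and by $\varepsilon^\kappa$ on the disc $|z-1+\rho|\le\rho$.

The map $u\mapsto(u-1)/(u+1)$ sends the right half-plane into the unit disc, the line $\operatorname{Re}u=\kappa$ into the smaller disc, and $1$ to $0$. Hadamard's three-lines theorem on the strip $0\le\operatorname{Re}u\le\kappa$ gives $|f(0)|\le\varepsilon$. So the minimum is at most $\varepsilon$, which yields both bounds. ∎

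**Proof of Theorem 1.** We first show that

$$\Pr(\tau_j<\rho p/2)\le e^{-m\Gamma}\ \ (j\in S),\qquad\Pr(\tau_j\ge\rho p/2)\le e^{-m\Gamma}\ \ (j\in\bar S).\tag{4}$$

Bernstein's inequality bounds a one-sided deviation $t$ of $m\tau_j$ by $\exp(-t^2/(2v+2bt/3))$. Here $v$ bounds the total variance and $b$ bounds the centred summands.

If $\rho\ge1/2$, put $x=\max(p,p_j)$. Then $\mathbb E\tau_j=\rho p_j$, and we may take $t=m\rho x/2$, $v=m\rho(\kappa+x)$ and $b=2$. The exponent is at least $3m\rho x^2/(32(\kappa+x))\ge m\Gamma$.

If $\rho<1/2$, put $V=(p/4)^{1-\kappa}\ge1$. Then $|\mathbb E\tau_j-\rho p_j|\le\rho p/4$, and we may take $t=m\rho p/4$, $v=m\rho V^2$ and $b=2V$. The exponent is at least $m\rho(p/4)^2/(3V^2)=m\Gamma$. This proves (4).

Now put $a=m\rho p/2$. In both cases $m\Gamma\le a/4$, so the theorem is trivial unless $a\ge1$. We divide the columns into three classes.

- For $j\in S$, Chernoff's bound gives $\Pr(\pi_j<\rho p/2)\le e^{-a/4}$. With (4), these columns contribute at most $2re^{-m\Gamma}\le\frac2{\rho p}e^{-m\Gamma}$ to the failure probability.
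- By (3), at most $12/(\rho p)$ columns $j\in\bar S$ have $q_j\ge p/12$. By (4), they contribute at most $\frac{12}{\rho p}e^{-m\Gamma}$.
- For the remaining columns, $2eq_j/p<1/2$, so $\Pr(m\pi_j\ge a)\le(2eq_j/p)^a\le(2eq_j/p)2^{1-a}$. By (3), they contribute at most $\frac{4e}{\rho p}2^{-a}\le\frac{11}{\rho p}e^{-m\Gamma}$.

Adding the three contributions proves the theorem. ∎

### The Hyperplane Inequality

We first treat functions whose order is proportional to the dimension. The proof hides small shifts under much wider uniform noise, a device known in cryptography as smudging (Asharov et al. 2012). A stopping rule keeps the number of coordinates linear in $\ell$.

**Lemma 1** (Local Extrapolation). *For $\ell\ge1$, $s\in\mathbb Z$ and $\phi\in\mathcal F_\ell(\mathbb Z^{6\ell})$, we have $|\phi(\mathbf 0)|\le27^\ell\sup_{H_s}|\phi|$.*

**Proof.** We use three elementary facts. Taking marginals commutes with convolution. The norm is submultiplicative. Shifting the uniform law on $R$ consecutive integers by $\xi$ changes it by at most $2|\xi|/R$ in norm.

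Name the coordinates $u_1,\dots,u_{3\ell}$ (hubs) and $v_1,\dots,v_{3\ell}$ (leaves), and fix an integer $\Lambda\ge2$. Cut each word $\omega\in\{+,-\}^{3\ell}$ into *runs*, from left to right, closing a run as soon as it contains more minuses than pluses. The last run may stay open. A run that starts at step $t_0$ has hub $u_{t_0}$, and step $t$ has leaf $v_t$.

For a step $t$ in a run with hub $u$, let $E_t$ be the law of $\xi(\mathbf e_{v_t}-\mathbf e_u)$, where $\xi$ is uniform on $[\Lambda^{3\ell-t+1}]$. Let $\mu^\omega$ be the convolution of the factors $E_t$ for the plus steps and $\delta_{\mathbf 0}-E_t$ for the minus steps. Each $\mu^\omega$ is supported on $H_0$. Since $E_t$ depends only on the letters before $t$, summing over the letters from last to first gives

$$\sum_\omega\mu^\omega=\delta_{\mathbf 0},\qquad\sum_\omega\|\mu^\omega\|\le3^{3\ell}.\tag{5}$$

Fix a set $O$ of at most $\ell$ coordinates.

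*Words with more than $\ell$ minuses.* Consider a minus step $t$ with hub $u$. Call it *hidden* if $v_t\notin O$ and one of the following holds:

1. $u\notin O$;
2. $u\in O$, and some earlier plus step $t'$ of the same run has $v_{t'}\notin O$.

In the first case, $(\delta_{\mathbf 0}-E_t)_O=0$. In the second, both $(E_t)_O$ and $(E_{t'})_O$ move only the hub, and the range of $E_{t'}$ is at least $\Lambda$ times longer. Hence $\|(E_{t'}*(\delta_{\mathbf 0}-E_t))_O\|\le2/\Lambda$. So one hidden step implies $\|\mu^\omega_O\|\le2^{3\ell+1}/\Lambda$.

Suppose that no step is hidden. We claim that each run has at least as many of its hub and leaves in $O$ as it has minuses. If its hub is outside $O$, all its minus leaves lie in $O$, and the claim holds.

If its hub lies in $O$, split the run just before its first plus step whose leaf is outside $O$. If there is no such step, the second part is empty. By the closing rule, the first part has at most one more minus than it has pluses, and its plus leaves and the hub all lie in $O$. In the second part, every minus leaf lies in $O$. This proves the claim.

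Different runs use different coordinates, so the claim gives $|O|>\ell$, a contradiction. Therefore $\|\mu^\omega_O\|\to0$ as $\Lambda\to\infty$.

*Words with at most $\ell$ minuses.* Such a word has at least $2\ell$ pluses, and at most $\ell$ of them lie in closed runs. So it ends in an open run with at least $\ell$ pluses. Let $u(\omega)$ be the hub of that run. Either $u(\omega)\notin O$, or one of the plus leaves of the run is outside $O$. In both cases,

$$\big\|\big(\mu^\omega*\delta_{s\mathbf e_{u(\omega)}}-\mu^\omega\big)_O\big\|\le2^{3\ell+1}|s|/\Lambda.$$

Let $\nu^\Lambda$ be the sum of $\mu^\omega*\delta_{s\mathbf e_{u(\omega)}}$ over the words with at most $\ell$ minuses. It is supported on $H_s$ and has norm at most $27^\ell$. By (5) and the two cases, $\|(\nu^\Lambda-\delta_{\mathbf 0})_O\|\to0$ whenever $|O|\le\ell$. The summands of $\phi$ are bounded, so $\int\phi\,d\nu^\Lambda\to\phi(\mathbf 0)$. The lemma follows. ∎

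We now reduce Theorem 3 to Lemma 1. The step that combines symmetrisation with Markov's inequality follows the polynomial method of Nisan and Szegedy (1994).

**Proof of Theorem 3.** Put $K=\sup|\phi|<\infty$ and $\varepsilon=\sup_{H_s}|\phi|$, and fix $\mathbf y\in\mathbb Z^d$. Choose disjoint sets $G_1,\dots,G_{6\ell}\subseteq[d]$ of size $b=\lfloor d/(6\ell)\rfloor\ge d/(12\ell)$. With $U_i$ independent and uniform in $G_i$, define

$$\Phi(\mathbf z)=\mathbb E\,\phi\Big(\mathbf y+\sum_iz_i\mathbf e_{U_i}\Big),\qquad\mathbf z\in\mathbb Z^{6\ell}.$$

Then $\Phi(\mathbf 0)=\phi(\mathbf y)$, and $|\Phi|\le\varepsilon$ on $H_{s'}$, where $s'=s-\sum_ly_l$.

Let $\mathbf z^B$ denote $\mathbf z$ with its coordinates outside $B$ set to zero. Möbius inversion gives

$$\Phi=\sum_{A\subseteq[6\ell]}\Phi_A,\qquad\Phi_A(\mathbf z)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\Phi(\mathbf z^B).$$

Each $\Phi_A$ is bounded and depends only on the coordinates in $A$. It vanishes at $\mathbf 0$ unless $A=\emptyset$. We claim that, for $|A|=k\ge1$,

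$$|\Phi_A|\le K\,\frac{(8D^2/b)^k}{(2k)!}.\tag{6}$$

To prove this, fix $\mathbf z$. For bits $\beta_l$, consider

$$\psi(\beta)=\phi\Big(\mathbf y+\sum_{i\in A}\sum_{l\in G_i}\beta_lz_i\mathbf e_l\Big).$$

This is a multilinear polynomial $\sum_Ia_I\prod_{l\in I}\beta_l$ of degree at most $D$, with $a_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\psi(\mathbf 1_J)$. Averaging over independent bits, with mean $x_i$ on $G_i$, gives

$$P(\mathbf x)=\sum_Ia_I\prod_{i\in A}x_i^{|I\cap G_i|}.$$

The polynomial $P$ has degree at most $D$ and is bounded by $K$ on $[0,1]^A$. Its coefficient of $\prod_{i\in A}x_i$ is the sum of $a_I$ over the $b^k$ sets $I$ that contain exactly one element of each $G_i$, $i\in A$. This sum equals $b^k\Phi_A(\mathbf z)$.

V. A. Markov's inequality (see Borwein and Erdélyi 1995) implies that a polynomial $Q$ of degree at most $D$, bounded by $K$ on $[0,1]$, satisfies $|Q^{(k)}(0)|\le K2^kD^{2k}/(2k-1)!!$. So its coefficient $[t^k]Q$ has modulus at most $K(4D^2)^k/(2k)!$. Moreover,

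$$b^k\Phi_A(\mathbf z)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,[t^k]P(t\mathbf 1_B),$$

because the alternating sum keeps only the monomials that involve all $k$ variables. There are $2^k$ terms, which proves (6).

Since $(2k)!\ge(2k/e)^{2k}$ and $2e^2<15$, inequality (6) gives, for $k>\ell$,

$$|\Phi_A|\le K\Big(\frac{15D^2}{b\ell^2}\Big)^k\le K\lambda^k,\qquad\text{where }\lambda=\frac{180D^2}{d\ell}\le1.8\cdot10^{-4}.$$

There are at most $64^\ell$ sets $A$. Hence $\sum_{|A|\le\ell}\Phi_A$ is bounded on $H_{s'}$ by $\varepsilon+(64\lambda)^\ell K$. This function lies in $\mathcal F_\ell(\mathbb Z^{6\ell})$ and equals $\phi(\mathbf y)$ at $\mathbf 0$. Lemma 1 gives

$$|\phi(\mathbf y)|\le27^\ell\varepsilon+(1728\lambda)^\ell K\le27^\ell\varepsilon+K/2.$$

Taking the supremum over $\mathbf y$ proves the theorem. ∎

The next lemma is the dual form of Theorem 3, in the sense of bounded indistinguishability (Bogdanov et al. 2016).

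**Lemma 2** (Hiding a Linear Identity). *Let $d,D,\ell,s$ be as in Theorem 3, and let $\eta>0$. There are finitely supported probability measures $\mu^0,\mu^1$ on $\mathbb Z^d$ such that*

$$\mu^0(H_s)=1,\qquad\mu^1(\{\mathbf 0\})\ge\frac1{3\cdot27^\ell},\qquad\|(\mu^0-\mu^1)_O\|\le\eta\quad\text{for all }|O|\le D.$$

**Proof.** In the space $\bigoplus_{|O|\le D}\ell_1(\mathbb Z^O)$, consider the convex set of tuples $(\nu_O)_O$, where $\nu$ is finitely supported on $H_s$ and $\|\nu\|\le2\cdot27^\ell$. Its closure contains the tuple of marginals of $\delta_{\mathbf 0}$. Otherwise, the Hahn–Banach theorem would give $\phi\in\mathcal F_D(\mathbb Z^d)$ with $\phi(\mathbf 0)>2\cdot27^\ell\sup_{H_s}|\phi|$, contradicting Theorem 3.

Take a sufficiently good approximation and divide it by its total mass, which is close to one. This gives $\nu$ on $H_s$ of total mass one, with $\|\nu\|\le3\cdot27^\ell$ and $\|(\nu-\delta_{\mathbf 0})_O\|\le\eta$ for all $|O|\le D$. Write $\nu=\nu^+-\nu^-$ and $Z=\|\nu^+\|=1+\|\nu^-\|$. Then $\mu^0=\nu^+/Z$ and $\mu^1=(\delta_{\mathbf 0}+\nu^-)/Z$ have the stated properties. ∎

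### The Hard Matrices

For discrete laws $P$ and $Q$, put $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This quantity is subadditive over products. It is at most $\sum|P-Q|$, and at most $\sum(P-Q)^2/(P+Q)$. The total variation distance is at most $h$.

**Lemma 3** (Separable Embedding). *Let $d\ge2$ be even, with $(d+1)p\le1/8$. Let $\mu^0,\mu^1$ be finitely supported probability measures on $\mathbb Z^d$ with $\mu^0(H_{d/2})=1$ and $\mu^1(\{\mathbf 0\})\ge10p$. Let $h^2$ be computed between the two laws obtained by observing each coordinate independently with probability $\rho$. If $16/p\le m\le1/(50h^2)$, then conclusions (a) and (b) of Theorem 2 hold with $r=2d+3$.*

**Proof.** For each group $g\in\{1,2\}$, take auxiliary columns $a^g_1,\dots,a^g_d$ and a candidate column $x^g$. Add two more auxiliary columns $y$ and $y'$, and $n-r-1$ copies of $(y+y')/2$.

Let $\theta$ be uniform on $\{1,2\}$. The basis will consist of the $2d+2$ auxiliary columns and $x^\theta$. Fix an integer $L$ that exceeds $\|\mathbf z\|_\infty+2$ on both supports. The matrix has two kinds of rows.

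*Test rows.* Each group $g$ has $\lfloor m/4\rfloor$ independent test rows. For each of them, draw $\mathbf z$ from $\mu^1$ if $g=\theta$, and from $\mu^0$ otherwise. Set

$$a^g_l=L+z_l+\frac l{d+1},\qquad x^g=L+1,$$

and set all other entries to $1$.

*Auxiliary rows.* In each remaining row, one auxiliary column equals $2$ and the others equal $1$. Each candidate equals the mean of the auxiliary columns of its group. Since $(2d+2)\lceil pm\rceil\le m/2$, we can give every auxiliary column at least $pm$ rows in which it equals $2$. These rows do not depend on $\theta$.

In a test row of group $g$, the mean of the $a^g_l$ equals $x^g$ exactly when $\mathbf z\in H_{d/2}$. Hence $x^{3-\theta}$ is the mean of its group in every row. Every row has a unique maximum; in test rows this holds because the entries of the active group have distinct fractional parts.

The column $x^\theta$ is the maximum in each of its test rows with $\mathbf z=\mathbf 0$. The expected number of such rows is at least $10p\lfloor m/4\rfloor\ge2pm$. By Chernoff's bound, there are at least $pm$ of them, except with probability $e^{-pm/4}\le e^{-4}<0.02$. On this event, the matrix is separable with the intended basis and satisfies Condition B.

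The laws of the observations for $\theta=1$ and $\theta=2$ are within total variation distance $\sqrt{mh^2/2}\le0.1$. Any algorithm therefore misses the intended basis with probability at least $0.45$. With probability at least $0.43$, it does so while Condition B holds. Averaging over the matrices proves (a).

For (b), generate the basis columns as above, and draw the other $n-r$ columns independently. Each is the mean of group $3-\theta$ with probability $1/(n-r)$, and is $(y+y')/2$ otherwise. Then permute the columns uniformly at random. Row maxima remain unique.

With probability at least $1/e$, independently of $\theta$ and the basis columns, exactly one group mean is drawn. Given this event, the matrix is a uniformly permuted copy of the one in (a). So the algorithm fails while Condition B holds with probability at least $0.43/e>1/7$. By averaging, we may fix $\theta$, the basis columns and the permutation. Finally, $(1-\rho)/(\rho(n-r))\le p/2$, so the threshold (1) is met with $\gamma=p/2$. ∎

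**Proof of Theorem 2.** We give one pair of measures for each term of the maximum.

*First term.* Put $\alpha=10p$, and let $d$ be the least even integer with $d\ge8\log(1/\alpha)/(1-\rho)$. Since $p\le c(1-\rho)^2$,

$$(d+1)p\le8\sqrt{cp}\,\log(1/p)+3p\le1/8.$$

Let $\mu^0$ be uniform on $\{(d/2)\mathbf e_l:l\in[d]\}$, and let $\mu^1=(1-\alpha)\mu^0+\alpha\delta_{\mathbf 0}$.

Condition on the set of observed coordinates, and let $\beta$ be the fraction that is missing. The outcomes that show a nonzero coordinate contribute at most $\alpha^2$ to $\sum(P-Q)^2/(P+Q)$. The all-zero outcome has probabilities $\beta$ and $(1-\alpha)\beta+\alpha$, so it contributes at most $\alpha^2/(\beta+\alpha)$. Chernoff's bound gives $\Pr(\beta<(1-\rho)/2)\le e^{-(1-\rho)d/8}\le\alpha$. Therefore

$$h^2\le\alpha^2+\frac{2\alpha^2}{1-\rho}+\alpha^2\le\frac{400p^2}{1-\rho}.$$

Lemma 3 now covers $m\le(1-\rho)/(20000p^2)$.

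*Second term.* If $\rho\ge c$, then $p^{-c/\rho}<16/p$ and there is nothing to prove. Otherwise $p\le10^{-36}$. Put

$$\ell=\Big\lfloor\log_{27}\frac1{30p}\Big\rfloor,\qquad D=\Big\lfloor\frac\ell{2\cdot10^7\rho}\Big\rfloor,\qquad d=2\Big\lfloor\frac D{16\rho}\Big\rfloor.$$

These choices satisfy

$$\tfrac14\log\tfrac1p\le\ell\le\log\tfrac1p,\qquad D\ge\frac{\ell}{4\cdot10^7\rho}\ge25\ell,\qquad\frac D{16\rho}\le d\le\frac D{8\rho}.$$

It follows that $10^6D^2/d\le1.6\cdot10^7\rho D\le\ell\le d/6$. Since $p\le c\rho^3$, we also have

$$(d+1)p\le p\rho^{-2}\log(1/p)\le c^{2/3}p^{1/3}\log(1/p)\le1/8.$$

Apply Lemma 2 with $s=d/2$ and $\eta=e^{-D}$. By the choice of $\ell$, we get $\mu^1(\{\mathbf 0\})\ge10p$. The observed set $O$ satisfies $\Pr(|O|>D)\le(e\rho d/D)^D\le e^{-D}$. Hence

$$h^2\le\mathbb E\|(\mu^0-\mu^1)_O\|\le3e^{-D}.$$

Lemma 3 covers $m\le e^D/150$, and $e^D/150\ge e^{D/2}\ge p^{-c/\rho}$. ∎

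## Conclusions

Signed votes select the basis of any separable matrix under uniform sampling, provided that each basis column is the strict maximum in a fraction $p$ of sufficiently many rows. For $p\le10^{-9}\rho^3(1-\rho)^2$, the number of rows they use is optimal up to a logarithm when $\rho\ge1/2$, and up to a constant in the exponent when $\rho<1/2$.

We have not optimised that constant, and the exact exponent for $\rho<1/2$ remains open. Our lower bounds concern the worst case: the construction chooses the number of basis columns, and at low sampling rates it uses entries on many scales. Faster rates are possible under further assumptions, such as that of Proposition 1.
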